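\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large A Short Proof of the Finite-Time Allocation Bounds\\[3pt] for the Knowledge Gradient Algorithm}
\\\vspace{12pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The knowledge gradient (KG) algorithm is a one-step look-ahead rule for best arm identification. Li and Gao (2022) proved finite-time upper and lower bounds on its sampling rates under normal rewards. We give a short and self-contained proof of their theorem, with the same bounds and the same assumptions. The proof compares the most sampled arm with the least sampled one in a single round, and controls the initial phase by a bound on the normal density. It also gives a stronger statement: the threshold after which the bounds apply is deterministic, and the deviation from the limiting rates is of order $t^{-1/3}$ instead of $t^{-1/4}$. The same lemmas yield Li and Gao's upper bounds on the probability of error and the simple regret when the means are distinct. When two inferior means are equal, those two bounds fail, and both measures are of order $\exp\{-\Theta(t^{1/3})\}$.
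\end{abstract}

\section{Introduction}\label{sec1}

In fixed-budget best arm identification (BAI), an agent spends a given number of noisy observations on $k$ arms and then names the arm that it believes to have the largest mean. The knowledge gradient (KG) algorithm \cite{gupta1996,frazier2008} spends each observation where it raises the largest posterior mean the most in expectation.

Frazier, Powell and Dayanik \cite{frazier2008} proved that KG is consistent, and Ryzhov \cite{ryzhov2016} found its limiting sampling rates. Yang, Gao and Ho \cite{yang2023} showed that these rates are in general not optimal. Wang and Powell \cite{wang2018} gave a finite-time guarantee of a different kind under a submodularity assumption. The main theorem of Li and Gao \cite[Theorem 3.1]{li2022}, from which their error and regret bounds for KG are derived, places the sampling rates after $t$ rounds between explicit bounds with high probability. Theirs is the only proof of it that we know. It first shows that every arm is eventually pulled at least $(t/k)^{3/4}$ times, using a concentration lemma from \cite{qin2017}, eleven cases on the empirical ranks of the arms, and a counting argument. It then encloses the KG indices in four exponential envelopes, bounds the waiting time between two pulls of an arm, and compares the envelopes at pulls before and after round $t$.

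In this paper, we replace that argument with two observations. Call the number of pulls of an arm, multiplied by its gap and divided by its standard deviation, its \emph{load}.
\begin{itemize}
\item Once the smallest load $\ell$ is moderately large, KG pulls only arms whose load is close to $\ell$. Since $\ell$ never decreases, it is enough to apply this fact at the last pull of the most loaded arm.
\item While $\ell$ is small, two sample means at almost deterministic sample sizes must repeatedly be very close. This is unlikely because the normal density is bounded.
\end{itemize}
The case analysis, the envelopes and the waiting times are not needed. The only probabilistic inputs are the Chernoff bound and the maximum of the normal density. The threshold $T$ in \cite{li2022} is random, and quantifying it is posed there as an open question. Our $T$ is deterministic and can be computed from the instance. The second observation is needed only for this improvement (Remark \ref{rem1}).

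Several ingredients have precedents. That the Gaussian factor of the index determines the allocation is the idea behind \cite{ryzhov2016}, and \cite{li2022} also compares indices at pulling times. We borrow the use of the last pull of an over-sampled arm from the analysis of thresholding bandits by Locatelli, Gutzeit and Carpentier \cite{locatelli2016}. Cutting a random walk into blocks is the standard way to obtain small-deviation bounds of the type studied by Chung \cite{chung1948}.

In addition to the allocation, we consider the probability of error and the simple regret. The upper bounds of \cite[Theorem 3.2]{li2022} follow from our lemmas when the means are distinct, and we show that they fail otherwise. The counterexample adapts a construction of Komiyama \cite{komiyama2022} for the Bayes optimal algorithm, in which two tied arms absorb the budget while the best arm is underestimated. Subexponential error was proved for OCBA-type rules by Wu and Zhou \cite{wu2018}. Li and Wan \cite{liwan2026} give a general criterion for a limiting allocation to force it, and find the same division between tied and distinct means for rate-optimal allocations. To our knowledge, the order $\exp\{-\Theta(t^{1/3})\}$ for KG is new.

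\subsection*{Organization of the Paper}

Section \ref{sec2} fixes the notation, Section \ref{sec3} states the results, and Section \ref{sec4} concludes. The proofs are in the appendix. Sections \ref{app1}--\ref{app5} contain the whole proof of the main theorem.

\section{Preliminaries}\label{sec2}

This section recalls the model of \cite{li2022}.

\subsection{Problem Setup}

There are $k\ge2$ arms. The $n$-th pull of arm $i$ returns $Y_{i,n}\sim\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$ is known and all the $Y_{i,n}$ are independent. Let $\bar Y_{i,n}$ be the average of $Y_{i,1},\dots,Y_{i,n}$. The best arm $b=\arg\max_i\mu_i$ is unique, while the other means may coincide. We write $I_t$ for the arm pulled in round $t$ and $N_{i,t}$ for the number of pulls of arm $i$ in rounds $1,\dots,t$. The sampling rate is $\alpha_{i,t}=N_{i,t}/t$, and the sample mean is $\hat\mu_{i,t}=\bar Y_{i,N_{i,t}}$.

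Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest $\sigma_i$. Let $\delta_{\max}$ and $\delta_{\min}$ be the largest and smallest positive differences between two means. Put $\ln^+r=\max\{\ln r,0\}$ and
\[
\kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad
\Delta_i=\Big|\mu_i-\max_{j\ne i}\mu_j\Big|,\qquad
H=\sum_{i=1}^k\frac{\sigma_i}{\Delta_i},\qquad
w_i=\frac{\sigma_i}{H\Delta_i}.
\]
Then $0<\Delta_b\le\Delta_i\le\delta_{\max}$ and $\sum_iw_i=1$. Constants implicit in $O$, $\Omega$ and $\Theta$ depend only on the instance.

\subsection{Knowledge Gradient}

Under the non-informative prior, KG pulls each arm once in the first $k$ rounds. For $t\ge k$, define
\[
\zeta_{i,t}=\frac{\sigma_i}{\sqrt{N_{i,t}(N_{i,t}+1)}},\qquad
d_{i,t}=\Big|\hat\mu_{i,t}-\max_{j\ne i}\hat\mu_{j,t}\Big|,\qquad
z_{i,t}=\frac{d_{i,t}}{\zeta_{i,t}}.
\]
The arm $I_{t+1}$ is any maximizer of the index
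\[
v_{i,t}=\zeta_{i,t}f(-z_{i,t}),\qquad f(z)=z\Phi(z)+\phi(z),
\]
where $\Phi$ and $\phi$ are the standard normal distribution function and density. We let the algorithm run indefinitely. We will often use
\begin{equation}\label{eq:zeta}
N_{i,t}\le\frac{\sigma_i}{\zeta_{i,t}}\le\min\big\{N_{i,t}+1,\ \sqrt2\,N_{i,t}\big\}.
\end{equation}
Finally, set
\[
Z_t=z_{I_{t+1},t},\qquad y_{i,t}=\frac{\Delta_i}{\zeta_{i,t}},\qquad \ell_t=\min_iy_{i,t}.
\]
The load $y_{i,t}$ is the value that $z_{i,t}$ would have if the sample means were exact. The smallest load $\ell_t$ is nondecreasing in $t$.

\subsection{Performance Measures}

After round $t$, the algorithm recommends $J_t\in\arg\max_i\hat\mu_{i,t}$. The probability of error (PE), the simple regret (SR) and the cumulative regret (CR) are
\[
e_t=\mathbb P(J_t\ne b),\qquad r_t=\mathbb E[\mu_b-\mu_{J_t}],\qquad R_t=\sum_{i\ne b}\Delta_i\,\mathbb E[N_{i,t}].
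\]
All probabilities are taken with the means fixed.

\section{Theoretical Results}\label{sec3}

We start with three lemmas. Lemma \ref{lem1} contains everything that we use about the KG index. Lemma \ref{lem2} shows that $Z_s$ is unlikely to stay small for long. Lemma \ref{lem3} shows that a large $Z_s$ forces a large $\ell_s$, and that from then on KG pulls only arms of nearly minimal load.

\begin{lemma}\label{lem1}
Let $s\ge k$ and $i=I_{s+1}$.
\begin{itemize}
\item[(a)] For every arm $j$, $z_{i,s}\le z_{j,s}+\sqrt{2\ln^+(\zeta_{i,s}/\zeta_{j,s})}$.
\item[(b)] If $j$ has the largest sample mean among the arms other than $i$, then $\zeta_{j,s}\le\zeta_{i,s}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem2}
Let $p_i=\sigma_i/\sum_l\sigma_l$. For real $u\ge k\kappa$, let $D_u$ be the minimum of
\[
\frac{m}{\sigma_i}\,\big|\bar Y_{i,m}-\bar Y_{j,n}\big|,\qquad m=\lfloor p_iu\rfloor,
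\]
over all arms $i\ne j$ and all positive integers $n\in(p_ju-2\kappa,\,p_ju]$.
\begin{itemize}
\item[(a)] On every sample path, $\max_{k\le s\le u}Z_s\ge D_u$.
\item[(b)] Let $B\ge1$ and $h=82k^5\kappa^3B^2$. For every integer $x\ge1$, $\mathbb P(\max_{k\le s\le xh}Z_s\le B)\le3^{-x}$.
\end{itemize}
\end{lemma}

For $t\ge k$ and real $x\ge1$, define the event
\[
\mathcal E_{t,x}=\Big\{|\bar Y_{i,n}-\mu_i|\le\sigma_i\sqrt{2x/n}\ \text{ for all $i$ and all $n\le t$}\Big\}.
\]
The Chernoff bound and a union bound give $\mathbb P(\mathcal E_{t,x}^c)\le2kte^{-x}$. Let
\[
A=\max\left\{1,\ \frac{\delta_{\max}}{\sigma_{\min}},\ \frac{12\sigma_{\max}\delta_{\max}}{\Delta_b^2},\ \sqrt{2\ln\frac{\delta_{\max}}{\Delta_b}}\right\}.
\]

\begin{lemma}\label{lem3}
On $\mathcal E_{t,x}$, the following statements hold for $k\le s\le t$.
\begin{itemize}
\item[(a)] If $Z_s>7Ax$, then $\ell_s>4Ax$.
\item[(b)] If $\ell_s>4Ax$, then $J_s=b$ and $y_{I_{s+1},s}\le\ell_s+5\sqrt{Ax\ell_s}$.
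\end{itemize}
\end{lemma}

\subsection{Analysis of the Sample Allocation}

Applying Lemma \ref{lem3}(b) at the last pull of the most loaded arm gives a concentration inequality for the sampling rates.

\begin{proposition}\label{prop1}
Let $C=4100\,k^5\kappa^3A^2/\min_iw_i$. For all integers $x\ge1$ and $t\ge Cx^3$, with probability at least $1-3kte^{-x}$, we have $J_t=b$ and
\[
\Big|\frac{\alpha_{i,t}}{w_i}-1\Big|\le8\sqrt{\frac{AHx}{t}}\qquad\text{for all }i.
\]
\end{proposition}

To state the theorem of Li and Gao, let
\begin{align*}
q(s)&=4\sigma_{\max}(ks)^{-1/8}\exp\Big\{-\frac{(ks)^{1/4}}{8\sigma_{\max}^2}\Big\},\\
U_{ij}(s,a)&=\frac{\big(1+(s/k)^{-3/4}\big)^a\sigma_i}{\Delta_i-s^{-1/4}}
\left(\frac{(\Delta_j+s^{-1/4})^2}{\sigma_j^2}+\frac{8k}{\sqrt s}+\frac{2k}{s}\ln^+\frac{27\delta_{\max}^3}{8\sigma_{\min}^4}\right)^{1/2},
\end{align*}
and, for $\frac34t>\Delta_b^{-4}$,
\[
\overline\rho_{i,j,t}=\max\big\{U_{ij}(t,1),\ U_{ij}(\tfrac34t,2)\big\},\qquad
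\underline\rho_{i,j,t}=1/\overline\rho_{j,i,t}.
\]
The quantities $q$, $\underline\rho_{i,b,t}$ and $\overline\rho_{i,b,t}$ are exactly those of \cite[Proposition 3.2]{li2022}, with the four formulas given there written as one.

\begin{theorem}\label{thm1}
There is a deterministic $T$ with the following property. For every $t>T$, with probability at least $1-q(\frac34t)\ge[1-q(\frac34t)]^k$, we have simultaneously for all $s\ge t$ and all $i\ne b$
\begin{gather}
\underline\rho_{i,b,s}\le\frac{N_{i,s}}{N_{b,s}}\le\overline\rho_{i,b,s},\label{eq:ratio}\\
\frac1{1+\sum_{j\ne b}\overline\rho_{j,b,s}}\le\alpha_{b,s}\le\frac1{1+\sum_{j\ne b}\underline\rho_{j,b,s}},\label{eq:rateb}\\
\frac{\underline\rho_{i,b,s}}{1+\sum_{j\ne b}\overline\rho_{j,b,s}}\le\alpha_{i,s}\le\frac{\overline\rho_{i,b,s}}{1+\sum_{j\ne b}\underline\rho_{j,b,s}}.\label{eq:ratei}
\end{gather}
On the same event, $|\alpha_{j,s}/w_j-1|\le8\sqrt{AH}\,s^{-1/3}$ for all $s\ge t$ and all $j$.
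\end{theorem}

The conditions that define $T$ are listed in \eqref{eq:T}. Since $q(\frac34t)\to0$, letting $t\to\infty$ gives the form with a random threshold.

\begin{corollary}\label{cor1}
Almost surely, \eqref{eq:ratio}--\eqref{eq:ratei} hold for all large $s$, and $\alpha_{i,s}=w_i+O(s^{-1/3})$ for every $i$. In particular, $N_{i,s}\ge(s/k)^{3/4}$ for all large $s$.
\end{corollary}

Theorem \ref{thm1} and Corollary \ref{cor1} contain Theorem 3.1 and Propositions 3.1 and 3.2 of \cite{li2022}, as well as the limiting rates found in \cite{ryzhov2016}.

\begin{remark}\label{rem1}
If a random threshold is enough, Lemma \ref{lem2} can be replaced by the usual consistency argument \cite{frazier2008}. The sample means are almost surely bounded. An arm pulled finitely often would thus keep its index bounded away from zero, while $v_{i,s}\le\zeta_{i,s}\phi(0)\to0$ for an arm pulled infinitely often. This contradicts the sampling rule, so $\ell_s\to\infty$. By the law of the iterated logarithm, inequality \eqref{eq:key} below then holds for all large $s$ with $\epsilon=\ell_s^{-1/3}$. The comparison in the second paragraph of Section \ref{app4} gives $\alpha_{i,t}=w_i+O(t^{-1/3})$, and \eqref{eq:window} gives Corollary \ref{cor1}.
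\hfill$\blacksquare$
\end{remark}

\subsection{Analysis of PE, SR and CR}

Write $\underline\alpha_{i,s}$ and $\overline\alpha_{i,s}$ for the lower and upper bounds in \eqref{eq:rateb} and \eqref{eq:ratei}. Taking expectations in Theorem \ref{thm1}, and using bounded convergence in Corollary \ref{cor1}, gives the CR results of \cite[Theorem 3.3]{li2022}.

\begin{corollary}
For $t>T$, $R_t\le t\sum_{i\ne b}\Delta_i\big(\overline\alpha_{i,t}+q(\frac34t)\big)$. Moreover, $R_t/t\to H^{-1}\sum_{i\ne b}\sigma_i$.
\end{corollary}

The behavior of PE and SR depends on whether two means coincide.

\begin{theorem}\label{thm2}
As $t\to\infty$, the following statements hold.
\begin{itemize}
\item[(a)] If the means are pairwise distinct, then $e_t$ and $r_t$ are at most $\exp\{-\Omega(t)\}$.
\item[(b)] If two means are equal, then $e_t$ and $r_t$ are $\exp\{-\Theta(t^{1/3})\}$.
\end{itemize}
\end{theorem}

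For comparison, let $g_b=\delta_{\min}/2$, let $g_i=\Delta_i-\delta_{\min}/2$ for $i\ne b$, and let $\psi_i(n)=\frac{\sigma_i}{g_i\sqrt n}\,\phi\big(g_i\sqrt n/\sigma_i\big)$. Theorem 3.2 of \cite{li2022} asserts that, for large $t$,
\begin{equation}\label{eq:LG}
\max\Big\{e_t,\frac{r_t}{\delta_{\max}}\Big\}\le\sum_{i=1}^k\Big[\psi_i(\underline\alpha_{i,t}t)+\big(1-[1-q(\tfrac34t)]^k\big)\,\psi_i\big((t/k)^{3/4}\big)\Big].
\end{equation}
Since $g_i>0$, $\underline\alpha_{i,t}\to w_i$ and $q(\frac34t)=\exp\{-\Theta(t^{1/4})\}$, the right-hand side is $\exp\{-\Theta(t^{3/4})\}$. Theorem \ref{thm2} therefore determines when \eqref{eq:LG} is valid.

\begin{corollary}
If the means are pairwise distinct, then \eqref{eq:LG} holds for all large $t$. Otherwise it fails for all large $t$, both for $e_t$ and for $r_t$.
\end{corollary}

\begin{remark}
Both sides of \eqref{eq:LG} are deterministic, so a random threshold does not change this conclusion. The derivation in \cite{li2022} uses $N_{i,t}\ge(t/k)^{3/4}$ as an event of probability one at a fixed $t$, although this inequality is guaranteed only after a random time. The event that we construct for Theorem \ref{thm2}(b) also has $N_{b,t}=O(t^{1/3})$. Hence the power $3$ in the condition $t\ge Cx^3$ of Proposition \ref{prop1} cannot be lowered when two means are equal.
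\hfill$\blacksquare$
\end{remark}

\section{Conclusions and Discussion}\label{sec4}

The allocation bounds of Li and Gao follow from one comparison with the least loaded arm. An anti-concentration estimate makes their threshold deterministic, including on instances with tied means. Our constants were chosen to keep the proofs short and are too large for numerical use. We have not revisited the explicit lower bounds of \cite[Proposition 3.3]{li2022}, or the variant of KG with a long initial stage in \cite[Theorem 3.4]{li2022}. It would be interesting to find the leading constants in the two exponents of Theorem \ref{thm2}.

\appendix
\renewcommand\thesection{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section{Proof of Lemma \ref{lem1}}\label{app1}

We drop the index $s$. The identity
\[
f(-z)=\int_0^\infty r\,\phi(z+r)\,{\rm d}r=\phi(z)\int_0^\infty r\,e^{-zr-r^2/2}\,{\rm d}r
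\]
shows that $f(-z)$ and $f(-z)/\phi(z)$ are positive and decreasing for $z\ge0$.

(a) We may assume $z_i\ge z_j$. Then $1\le v_i/v_j\le\zeta_i\phi(z_i)/(\zeta_j\phi(z_j))$, so
\[
(z_i-z_j)^2\le z_i^2-z_j^2\le2\ln(\zeta_i/\zeta_j).
\]

(b) Arm $j$ is first or second in the ranking of the sample means. Thus $d_j$ is the difference between the two largest sample means, and $d_j\le d_i$. If $\zeta_j>\zeta_i$, then $z_j\le z_i$ and $v_j>v_i$, contrary to the choice of $i$.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem2}}

Note that $p_l\ge1/(k\kappa)$ for every arm $l$.

(a) Let $s$ be the last time at which $N_{l,s}\le p_lu$ for all $l$. Then $s\ge k$ because $p_lu\ge1$, and $s\le u$ by summing over $l$. The arm $i=I_{s+1}$ has $N_{i,s}=\lfloor p_iu\rfloor=m$. Take $j$ as in Lemma \ref{lem1}(b) and put $n=N_{j,s}$. By \eqref{eq:zeta},
\[
\frac{n+1}{\sigma_j}\ge\frac1{\zeta_{j,s}}\ge\frac1{\zeta_{i,s}}\ge\frac m{\sigma_i}>\frac{p_iu-1}{\sigma_i}.
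\]
Hence $p_ju-2\kappa<n\le p_ju$, and $Z_s=|\bar Y_{i,m}-\bar Y_{j,n}|/\zeta_{i,s}\ge D_u$.

(b) Let $\mathcal G_u$ be the $\sigma$-field generated by the first $\lfloor p_lu\rfloor$ rewards of each arm $l$. Then $D_u$ is $\mathcal G_u$-measurable. Fix $u\ge h$ and one of the at most $3\kappa k^2$ triples $(i,j,n)$ in the definition of $D_u$. Given $\mathcal G_{u-h}$ and all the rewards of arm $j$, the variable $m(\bar Y_{i,m}-\bar Y_{j,n})/\sigma_i$ is normal with variance
\[
\lfloor p_iu\rfloor-\lfloor p_i(u-h)\rfloor\ge\frac h{k\kappa}-1\ge(9\kappa k^2B)^2.
\]
Whatever its mean, it lies in $[-B,B]$ with probability at most $2/(9\kappa k^2\sqrt{2\pi})$. A union bound gives $\mathbb P(D_u\le B\mid\mathcal G_{u-h})\le1/3$. Therefore $D_h,D_{2h},\dots,D_{xh}$ are all at most $B$ with probability at most $3^{-x}$, and (a) completes the proof.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem3}}

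Put $\epsilon=\sqrt{Ax/\ell_s}$. For every arm $l$, \eqref{eq:zeta} gives $\ell_s\le\sqrt2N_{l,s}\Delta_l/\sigma_l$. On $\mathcal E_{t,x}$ we thus have
\begin{equation}\label{eq:mean}
|\hat\mu_{l,s}-\mu_l|^2\le\frac{2x\sigma_l^2}{N_{l,s}}\le\frac{3x\sigma_l\Delta_l}{\ell_s}\le\Big(\frac{\epsilon\Delta_b}2\Big)^2.
\end{equation}
It follows that $|d_{l,s}-\Delta_l|\le\epsilon\Delta_b\le\epsilon\Delta_l$, and so $|z_{l,s}-y_{l,s}|\le\epsilon y_{l,s}$. Let $i=I_{s+1}$, and choose $j$ with $y_{j,s}=\ell_s$. Since $y_{j,s}\le y_{i,s}$, we have $\zeta_{i,s}/\zeta_{j,s}\le\Delta_i/\Delta_j\le\delta_{\max}/\Delta_b$. Lemma \ref{lem1}(a) now gives
\begin{equation}\label{eq:key}
(1-\epsilon)\,y_{i,s}\le Z_s\le(1+\epsilon)\,\ell_s+A.
\end{equation}

(a) If $\ell_s\le4Ax$, then $Z_s\le\ell_s+\sqrt{Ax\ell_s}+A\le7Ax$.

(b) If $\ell_s>4Ax$, then $\epsilon<1/2$ and $\epsilon\ell_s>2A$. So \eqref{eq:mean} gives $J_s=b$, and \eqref{eq:key} gives $y_{i,s}\le(1+4\epsilon)\ell_s+2A\le(1+5\epsilon)\ell_s$.
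\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop1}}\label{app4}

Apply Lemma \ref{lem2}(b) with $B=7Ax$, and put $\tau=xh=4018\,k^5\kappa^3A^2x^3$. The hypothesis on $t$ gives $w_lt\ge\tau+1$ for all $l$. Outside an event of probability at most $2kte^{-x}+3^{-x}\le3kte^{-x}$, the event $\mathcal E_{t,x}$ holds and $Z_s>7Ax$ for some $s\le\tau$. By Lemma \ref{lem3}(a) and monotonicity, $\ell_s>4Ax$ for all $s\ge\tau$. In particular, $J_t=b$ by Lemma \ref{lem3}(b).

Let $\lambda_l=N_{l,t}\Delta_l/\sigma_l=(t/H)(\alpha_{l,t}/w_l)$, and let $\lambda_i$ and $\lambda_j$ be the largest and smallest of these numbers. Since $\sum_lw_l\lambda_l=t/H$, we have $\lambda_j\le t/H\le\lambda_i$. Thus $N_{i,t}\ge w_it\ge\tau+1$, and the last pull of arm $i$ up to round $t$ occurs in a round $s+1$ with $\tau\le s<t$. By \eqref{eq:zeta},
\[
\lambda_i\le y_{i,s}+A,\qquad \ell_t\le\lambda_j+A,\qquad \ell_t\le\sqrt2\,\lambda_j\le\sqrt2\,t/H.
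\]
Lemma \ref{lem3}(b) and $\ell_s\le\ell_t$ give $y_{i,s}\le\ell_t+5\sqrt{Ax\ell_t}$. Therefore
\[
\lambda_i-\lambda_j\le5\sqrt{Ax\ell_t}+2A\le6\sqrt{Ax\ell_t}\le8\sqrt{Axt/H}.
\]
The interval $[\lambda_j,\lambda_i]$ contains $t/H$ and every $\lambda_l$. Dividing by $t/H$ proves the claim.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm1}}\label{app5}

Put $\eta_s=8\sqrt{AH}\,s^{-1/3}$ and $\beta_s=3ks\exp\{1-(s/C)^{1/3}\}$. Choose $T\ge C$ such that, for all $t>T$,
\begin{equation}\label{eq:T}
\tfrac34t>\Delta_b^{-4},\qquad 4\eta_t\le\frac{t^{-1/4}}{\delta_{\max}}\le1,\qquad\sum_{s\ge t}\beta_s\le q(\tfrac34t)\le1.
\end{equation}
This is possible because $1/3>1/4$: the sum is $\exp\{-\Omega(t^{1/3})\}$, whereas $q(\frac34t)=\exp\{-\Theta(t^{1/4})\}$.

Fix $t>T$, and apply Proposition \ref{prop1} at every time $s\ge t$ with $x=\lfloor(s/C)^{1/3}\rfloor\le s^{1/3}$. With probability at least $1-\sum_{s\ge t}\beta_s\ge1-q(\frac34t)$, we obtain $|\alpha_{i,s}/w_i-1|\le\eta_s$ for all $s\ge t$ and all $i$. On this event, any two arms satisfy
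\begin{equation}\label{eq:window}
\frac{N_{i,s}}{N_{j,s}}\le\frac{w_i}{w_j}(1+4\eta_s)\le\frac{\sigma_i}{\Delta_i}\cdot\frac{\Delta_j+s^{-1/4}}{\sigma_j}\le U_{ij}(s,1)\le\overline\rho_{i,j,s}.
\end{equation}
The pairs $(i,b)$ and $(b,i)$ give \eqref{eq:ratio}. Inserting \eqref{eq:ratio} into the identity
\[
\alpha_{i,s}=\frac{N_{i,s}/N_{b,s}}{1+\sum_{j\ne b}N_{j,s}/N_{b,s}},\qquad i=1,\dots,k,
\]
gives \eqref{eq:rateb} and \eqref{eq:ratei}.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}

Since $\Delta_be_t\le r_t\le\delta_{\max}e_t$, it is enough to treat $e_t$. Throughout, $t$ is large.

(a) Let $x=\gamma t$, where the constant $\gamma>0$ is so small that
\[
\sigma_{\max}\sqrt{4k\kappa\gamma}\le\frac{\delta_{\min}}4,\qquad7A\gamma<\frac{\delta_{\min}}{4k\kappa\sigma_{\max}}.
\]
The sample sizes $m$ and $n$ in the definition of $D_t$ lie in $[t/(2k\kappa),t]$. On $\mathcal E_{t,x}$, the corresponding averages are within $\delta_{\min}/4$ of their means. As the means are distinct,
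\[
D_t\ge\frac t{2k\kappa\sigma_{\max}}\cdot\frac{\delta_{\min}}2>7Ax.
\]
Lemmas \ref{lem2}(a) and \ref{lem3} give $\ell_t>4Ax$ and $J_t=b$. Hence $e_t\le2kte^{-\gamma t}$.

(b) The upper bound is Proposition \ref{prop1} with $x=\lfloor(t/C)^{1/3}\rfloor$. For the lower bound, relabel the arms and shift all the means so that $\mu_1=\mu_2=0$. Then $b\ge3$. Let $M=\lceil t^{1/3}\rceil$ and $K=\lceil7\kappa\rceil$, and let $\mathcal F$ be the event that
\begin{itemize}
\item $Y_{i,n}\le-3$ for all $i\ge3$ and $n\le KM$;
\item $|Y_{j,n}|\le1$ for $j=1,2$ and $n\le M$;
\item $|Y_{j,M+1}+\dots+Y_{j,n}|\le M$ for $j=1,2$ and $M<n\le t$.
\end{itemize}
The three conditions are independent, and the first two have probability $\exp\{-O(M)\}$. For the third, let $W$ be a standard Brownian motion, let $\nu$ be its exit time from $(-M/\sigma_j,M/\sigma_j)$, and put $\theta=\pi\sigma_j/(2M)$. Stopping the martingale $e^{\theta^2s/2}\cos(\theta W_s)$ at $\min\{t,\nu\}$ gives $1\le e^{\theta^2t/2}\,\mathbb P(\nu>t)$. The partial sums of arm $j$ have the law of $\sigma_jW$ at integer times, so
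\[
\mathbb P(\mathcal F)\ge\exp\{-O(M+t/M^2)\}=\exp\{-O(t^{1/3})\}.
\]

On $\mathcal F$, we have $|\bar Y_{j,n}|\le2\min\{1,M/n\}$ for $j=1,2$ and $n\le t$. We claim that $N_{i,t}\le KM$ for all $i\ge3$. Otherwise, let $s+1\le t$ be the first round in which an arm $i\ge3$ with $N_{i,s}=KM$ is pulled. At time $s$, arms $1$ and $2$ have sample means at least $-2$, and all the other arms have sample means at most $-3$. Thus $d_{i,s}\ge1$, and the less sampled arm $j\in\{1,2\}$ has $d_{j,s}=|\hat\mu_{1,s}-\hat\mu_{2,s}|\le4M/N_{j,s}$. By \eqref{eq:zeta} and Lemma \ref{lem1}(a),
\[
\frac{7M}{\sigma_{\min}}\le z_{i,s}\le z_{j,s}+\sqrt{2\ln(\kappa t)}\le\frac{6M}{\sigma_{\min}}+\sqrt{2\ln(\kappa t)},
\]
which is false for large $t$. This proves the claim. It follows that $\hat\mu_{b,t}\le-3<\hat\mu_{1,t}$ on $\mathcal F$, and so $e_t\ge\mathbb P(\mathcal F)$.
\hfill$\blacksquare$

\end{document}
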